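# The Price of the Conversion Trick: an $N^{3/4}$ Barrier for Convex Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stoltz and Lugosi (2005) obtain a small internal regret by weighting the pairs of $N$ experts and playing a fixed point. Their bounds on the external regret of the resulting strategies lose a factor $N$. This paper determines how much of that factor is real when the weights are a convex function of the pairwise regrets divided by $\sqrt n$, for fixed $N$ and a horizon $n\to\infty$. With exponential weights all of it is real: for every learning rate $\gamma/\sqrt n$, the worst-case external regret is asymptotically $N-1$ times the classical bound for exponential weighting. No convex nondecreasing weight function that is positive at positive regrets achieves an order below $(N/\ln N)^{3/4}\sqrt n$, and the polynomial forecaster of order four achieves $N^{3/4}\sqrt n$. The lower bounds rest on a steering theorem, which lets the opponent move the regret matrix freely along a level set of the potential. For weights positive at zero, they extend to portfolio selection in bounded markets. With three or more stocks, the same theorem gives a market in which every stock grows exponentially while the wealth of the generalized buy-and-hold strategy decays exponentially.

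## 1. Introduction

The classical forecasters with small internal regret share one design, see Foster and Vohra (1999), Hart and Mas-Colell (2000; 2001), and Cesa-Bianchi and Lugosi (2003). Each ordered pair of experts receives a weight that increases with its regret, and the forecaster plays a stationary distribution of these weights. Stoltz and Lugosi (2005) recast the design as a general *conversion trick* and carry it over to investment. With exponential weights and losses in $[0,1]$, they bound the internal regret by $\sqrt{n\ln N}$. Adding up pairwise regrets then bounds the external regret by $N\sqrt{n\ln N}$. The same factor $N$ appears in their Theorem 4 on the investment strategy B1EXP.

One may suspect that this factor is an artifact, since it charges all the regrets towards one expert their worst values simultaneously. Other algorithms do better. Blum and Mansour (2007) bound even the swap regret by $O(\sqrt{nN\ln N})$, and Lu, Sun, and Zhang (2025) control the external, internal, and swap regrets together. For polynomial weights, the bounds of Greenwald, Li, and Marks (2006), combined with Hölder's inequality, still give the factor $N$ at every order $p\ge2$. Lower bounds on the swap regret of arbitrary algorithms, such as those of Dagan, Daskalakis, Fishelson, and Golowich (2024) and Peng and Rubinstein (2024), cannot decide the question, because they cannot exceed the bound of Blum and Mansour.

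We answer it for convex weights. The following table gives the worst-case external regret divided by $\sqrt n$, as $n\to\infty$.

| Weights | External regret $/\sqrt n$ |
|---|---|
| exponential, rate $\gamma/\sqrt n$ $(N\ge3)$ | exactly $(N-1)\left(\frac{\ln N}{\gamma}+\frac\gamma8\right)$ |
| polynomial, $2\le p\le4$ $(N\ge4)$ | of order $N^{1/2+1/p}$ |
| polynomial, $p\ge4$ $(N\ge4)$ | of order $N^{1-1/p}$ |
| any convex link, as defined in Section 2 $(N\ge13)$ | at least $\frac16\big((N-1)/\log_2N\big)^{3/4}$ |

The best exponent available with convex weights is therefore $3/4$. It lies strictly between the exponent $1$ of the original analysis and the exponent $1/2$ of other methods. The lower bounds are asymptotic, and we do not estimate how large $n$ must be in terms of $N$.

Two lines of work are close in method. Gravin, Peres, and Sivan (2017) prove sharp lower bounds for ordinary exponential weighting by first alternating losses and then letting one expert win. We borrow their alternation. Ahunbay (2024) and Soleymani, Farina, and Jaillet (2026) use loops of losses to decide which departures are controlled by gradient methods, and find that these methods have guarantees beyond their design. Our steering theorem shows that the conversion trick has no such hidden guarantee on a level set of its potential. The difficulty is that the regret matrix has $N(N-1)$ entries, while the opponent chooses only $N$ losses in each round.

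Section 2 defines the forecasters. Section 3 describes regret matrices that the opponent can reach, and Section 4 deduces the bounds in the table. Section 5 treats the investment strategies.

## 2. Sequential prediction: the conversion trick

Let $N\ge3$ and $K=N(N-1)$. In round $t=1,\dots,n$ the forecaster chooses a distribution $\mathbf P_t$ over the experts, and losses $\ell_t\in[0,1]^N$ are revealed. For $i\ne j$ put
$$R_{ij,t}=\sum_{s\le t}P_{i,s}(\ell_{i,s}-\ell_{j,s}),\qquad X_t=R_t/\sqrt n .$$
The internal, external, and swap regrets are, respectively,
$$\max_{i\ne j}R_{ij,n},\qquad \max_j\sum_{i\ne j}R_{ij,n},\qquad \sum_i\max_{j\ne i}(R_{ij,n})_+ .$$

A *convex link* is a convex nondecreasing function $\psi:\mathbb R\to[0,\infty)$ with $\psi(r)>0$ for $r>0$. It may depend on $N$, but not on $n$. In round $t$, the *$\psi$-forecaster* forms the weights $w_{ij}=\psi(X_{ij,t-1})$ and plays a distribution satisfying
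$$P_i\sum_{j\ne i}w_{ij}=\sum_{j\ne i}P_jw_{ji}\qquad\text{for all }i. \tag{1}$$
This is the fixed point equation of Stoltz and Lugosi. If it has several solutions, any deterministic rule may choose among them.

The link $e^{\gamma r}$ gives exponential weights with rate $\gamma/\sqrt n$, and the link $r_+^{p-1}$ gives the polynomial forecaster of order $p$. We write $\mathrm{Int}_n$, $\mathrm{Ext}_n$, and $\mathrm{Swap}_n$ for the suprema of the three regrets over all loss sequences. Note that $\mathrm{Ext}_n\le\mathrm{Swap}_n$.

Call the link *integrable* if $\Psi(r)=\int_{-\infty}^r\psi$ is finite. The *energy* of a matrix is then
$$\mathcal E(X)=\sum_{i\ne j}\Psi(X_{ij}).$$
Throughout, $\psi'$ denotes the left derivative. By (1), every vector $\ell$ satisfies
$$\sum_{i\ne j}w_{ij}P_i(\ell_i-\ell_j)=0. \tag{2}$$
One round changes $X$ by $h_{ij}=P_i(\ell_i-\ell_j)/\sqrt n$. Taylor's formula and (2) give
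$$\mathcal E(X+h)-\mathcal E(X)=\sum_{i\ne j}h_{ij}^2\int_0^1(1-s)\,\psi'(X_{ij}+sh_{ij})\,ds\ \ge 0. \tag{3}$$

For use in Section 5, we call a sequence of losses *quiet* if $|\mathbf P_t\cdot\ell_t-\ell_{N,t}|\le n^{-1/3}$ in every round.

## 3. Sequential prediction: reachable regret matrices

In this section $\psi$ is an integrable convex link.

### 3.1. Moving along a level set

A *state* is an array $Q=(Q_{ij})_{i\ne j}\in[-\infty,\infty)^K$, with the usual topology. We let $\psi$, $\psi'$, and $\Psi$ vanish at $-\infty$. An edge $(i,j)$ is *active* if $\psi(Q_{ij})>0$. A *root* is a vertex that can be reached from every other vertex along active edges. A state is *regular* if it has a root.

The regular states form an open set. On this set (1) has a unique solution $\mathbf P(Q)$, which is positive exactly at the roots and is a smooth function of the weights.

Small losses move the state approximately according to
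$$\dot Q_{ij}=P_i(Q)\,(\lambda_i-\lambda_j). \tag{4}$$
A *trajectory* is a solution of (4) on a compact time interval, with a piecewise continuous control $\lambda(\cdot)\in\mathbb R^N$, that visits only regular states. Infinite entries stay infinite. Trajectories are reversible, and by (2) they conserve energy. The *orbit* of a state is the set of states joined to it by a trajectory.

**Theorem 1.** *The closure of the orbit of a finite regular state contains every regular state with the same energy.*

*Proof.* Let $\mathcal C$ be the set of regular states in the closure of the orbit. Call two regular states *equivalent* if both or neither belong to $\mathcal C$. It suffices to show that every regular state is equivalent to a state determined by its energy alone.

*Step 1: trajectories.* The function $\psi$ is Lipschitz on each half-line $(-\infty,c]$. Moreover, $Q^\nu\to Q$ implies $\psi(Q^\nu_{ij}+d)\to\psi(Q_{ij}+d)$ uniformly for bounded $d$. Apply Gronwall's inequality to the increments, that is, to the integrals of the right side of (4). It shows that a trajectory depends continuously on its initial state, even if that state has infinite entries. By reversibility, the endpoints of a trajectory are equivalent.

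*Step 2: controlling the row of a root.* Let $i$ be a root. Write $Q=(u,Z)$, where $u$ is row $i$ and $Z$ consists of the other rows. Whether $i$ is a root depends only on $Z$. Solving (1) at the vertices $k\ne i$ gives
$$P_k=P_i\sum_{j\ne i}\psi(u_j)\Gamma_{jk}(Z).$$
Here $\Gamma_{jk}(Z)$ is the expected time spent at $k$, before hitting $i$, by the Markov chain with jump rates $\psi(Z)$ started at $j$. It is smooth in these rates as long as $i$ is a root.

Given a vector $(a_j)_{j\ne i}$, put $a_i=0$ and use the control $\lambda=-a/P_i$. Then (4) becomes
$$\dot u_j=a_j,\qquad \dot Z_{kl}=(a_l-a_k)\sum_{j\ne i}\psi(u_j)\Gamma_{jk}(Z). \tag{5}$$

*Step 3: draining a row.* Run (5) from $Q$ for all times $\tau\ge0$, with $a_j=-1$ for $j\neq i$. In $Z$ only the entries $(k,i)$ move, and they do not decrease. Hence $i$ remains a root and $\Gamma$ does not increase. Since
$$\int_0^\infty\psi(u_j-\tau)\,d\tau=\Psi(u_j)<\infty,$$
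the increments of $Z$ are bounded. The solution therefore converges to a regular state $D_iQ=(-\infty,Z^\infty)$ with the same energy as $Q$.

We claim that $Q$ and $D_iQ$ are equivalent. If $Q\in\mathcal C$, then $D_iQ\in\mathcal C$ by Step 1 and passage to the limit.

Conversely, let points $(u^\nu,Z^\nu)$ of the orbit converge to $D_iQ$. Put $v^\nu_j=\max\{u_j,-\nu\}$. Choose $T_\nu\ge\nu$ so large that the numbers
$$a_j=v_j^\nu-T_\nu-u_j^\nu\qquad(j\ne i)$$
are negative and within a factor two of each other. Run (5) from $(u^\nu,Z^\nu)$ with this $a$ for one unit of time. In a neighborhood of $Z^\infty$, the vertex $i$ is a root and $\Gamma$ is bounded by a constant $C$. As $|a_l-a_k|\le2|a_j|$ for every $j\ne i$, each entry of $Z$ moves by at most $2C\sum_j\Psi(u_j^\nu)$, which tends to zero. For large $\nu$ we thus reach an orbit point $(v^\nu-T_\nu\mathbf 1,\widetilde Z^\nu)$, with $\widetilde Z^\nu\to Z^\infty$.

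Next run (5) for time $T_\nu$ with $a_j=1$ for $j\ne i$. As a function of the remaining time $\tau$, the matrix $Z$ solves the equation that defined $D_iQ$, with two changes. Its value at $\tau=\infty$ is $\widetilde Z^\nu$, and the coefficients $\psi(u_j-\tau)$ are replaced by $\psi(v_j^\nu-\tau)\mathbf 1_{\{\tau\le T_\nu\}}$. The new coefficients converge to the old ones in $L^1(0,\infty)$. The original curve $Z(\tau)$, $0\le\tau\le\infty$, is a compact subset of the open set where $i$ is a root. Gronwall's inequality with integrable coefficients now shows that the solutions exist for large $\nu$ and that their endpoints converge to $Q$. Thus $Q\in\mathcal C$.

*Step 4: opening an edge.* Let $(-\infty,Z^\infty)$ have root $i$, and let $j\ne i$. Choose $r$ with $\psi(r)>0$ and $\Psi(r)$ small. Let $u_j=r$, and let the other entries of $u$ be $-\infty$. Solve the equation of Step 3 backwards from $Z(\infty)=Z^\infty$.

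Its only nonzero coefficient has integral $\Psi(r)$. For small $\Psi(r)$ the solution therefore exists down to $\tau=0$, and all active edges of $Z^\infty$ stay active. We obtain a state $Q'$ with $D_iQ'=(-\infty,Z^\infty)$, and these two states are equivalent by Step 3. In $Q'$ the only finite entry of row $i$ is the active edge $(i,j)$. In particular, $j$ is a root.

*Step 5: reduction to a cycle.* Start from any regular state with root $i$, and count modulo $N$. Drain row $i$ and open $(i,i+1)$. Then drain row $i+1$ and open $(i+1,i+2)$, and continue. After $N$ such operations we have an equivalent state of the same energy. Its finite entries are exactly the edges $(k,k+1)$, and they are all active.

For such a state, $f=P_k\psi(Q_{k,k+1})$ is positive and independent of $k$. Hence
$$\frac{d}{d\tau}\Psi(Q_{k,k+1})=f\,(\lambda_k-\lambda_{k+1}).$$
The right side can be made any vector with zero sum. A trajectory can thus move the $N$ edge energies along a straight segment until they are equal. The resulting state depends only on the total energy. ∎

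We use the theorem in the following form.

**Lemma 1.** *Suppose that, along a sequence of horizons, $X_{t_n}$ converges to a finite regular state. Let $Q$ be a regular state with the same energy. Then there are $o(n)$ further quiet rounds after which the state converges to $Q$.*

*Proof.* Fix a trajectory from the limit state, with control $\lambda$. Use the losses $\frac12\mathbf 1+cn^{-1/3}\lambda$, where $c>0$ satisfies $2c\|\lambda\|_\infty\le1$. They are quiet, and they make $X$ follow the Euler scheme for (4) with step $cn^{-5/6}$. So every orbit point is approached in $O(n^{5/6})$ rounds. Theorem 1 and a diagonal argument finish the proof. ∎

### 3.2. Raising the level

By (3), large losses create energy at a rate that depends on the state. Lemma 1 allows the opponent to choose that state at a negligible cost in time.

A *block* is a regular state $Q$ on a subset $S\subseteq\{1,\dots,N-1\}$ of at least two experts, together with a vector $\ell\in[0,1]^S$. Its *rate* is
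$$q(Q,\ell)=\frac12\sum_{i,j\in S,\ i\ne j}\psi'(Q_{ij})\,P_i(Q)^2(\ell_i-\ell_j)^2 .$$
For $\xi>0$, let $G(\xi)$ be the supremum of the rates of blocks with energy less than $\xi$. The function $G$ is nondecreasing. It is positive, because $\psi'>0$ wherever $\psi>0$. The initial energy is $E_0=K\Psi(0)$.

**Theorem 2.** *Suppose that $E>E_0$ and $\int_{E_0}^E d\xi/G(\xi)<1$. For every regular state $Q^*$ of energy $E$, there are loss sequences of length $n$ such that $X_n\to Q^*$. If $\psi(0)>0$, they can be chosen quiet.*

*Proof.* It suffices to obtain convergence along a subsequence of any given sequence of horizons. We may thus pass to subsequences finitely many times.

If $\psi(0)>0$, the initial state is regular. Otherwise Lemma 2 below provides, in an arbitrarily small fraction of the rounds, a finite regular limit state with energy in $(0,E)$.

We claim that a finite regular limit state of energy $\xi_0$ can be turned into one of any energy $\xi_1>\xi_0$ in at most
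$$\big((\xi_1-\xi_0)/g+o(1)\big)\,n$$
quiet rounds, whenever $0<g<G(\xi_0)$. This proves the theorem. Indeed, since $1/G$ is monotone, applying the claim on a fine partition reaches energy $E$ in less than a fixed fraction, smaller than one, of the $n$ rounds. Lemma 1 then leads to $Q^*$, and the remaining losses are set to zero.

To prove the claim, take a block $(Q,\ell)$ with energy less than $\xi_0$ and rate greater than $g$. For $\xi\in[\xi_0,\xi_1]$, extend $Q$ to all experts as follows. Give each expert outside $S$ one edge to a fixed root of $Q$, and share the surplus energy $\xi-\mathcal E(Q)$ equally among these edges. All other new entries are $-\infty$. This leaves the stationary distribution unchanged, so $P_N=0$.

Now replace all infinite entries by a very negative constant, and reduce the surplus accordingly. We obtain a continuous family of finite states $Q^\xi$ of energy $\xi$. By compactness and the left continuity of $\psi'$, there is $\rho>0$ such that every $X$ within distance $\rho$ of the family, in the maximum norm, is regular and satisfies
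$$P_N(X)\le\frac12,\qquad \frac12\sum_{i,j\in S,\ i\neq j}\psi'(Q_{ij}-2\rho)P_i(X)^2(\ell_i-\ell_j)^2\ge g. \tag{6}$$

Starting from a limit state of energy $\xi$, use Lemma 1 to approach $Q^\xi$. Extend $\ell$ by zeros to the first $N-1$ experts, and give these experts the losses $\ell$ and $\mathbf 1-\ell$ alternately. Give expert $N$ the loss
$$\ell_{N,t}=\frac{\sum_{i<N}P_{i,t}\ell_{i,t}}{1-P_{N,t}}=\mathbf P_t\cdot\ell_t .$$
These rounds are quiet.

The state moves alternately by $V(X)/\sqrt n$ and $-V(X)/\sqrt n$, for a Lipschitz map $V$. Two consecutive rounds therefore displace it by $O(1/n)$. It follows that the state stays within distance $\rho$ of $Q^\xi$ for $\kappa n$ rounds, where $\kappa>0$ depends neither on $\xi$ nor on $n$, for large $n$. By (3) and (6), each of these rounds raises the energy by at least $g/n$ and at most $O(1/n)$.

For $0<\varepsilon\le g\kappa/2$, the energy thus passes $\xi+\varepsilon$ within $(\varepsilon/g+o(1))n$ rounds. Stop at that moment. Along a subsequence, the state converges to a finite regular state of energy $\xi+\varepsilon$. Finitely many repetitions prove the claim. ∎

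When $\psi(0)=0$ the initial state is not regular, and the forecaster may choose among several solutions of (1). The next lemma shows that this freedom does not help.

**Lemma 2.** *Let $\psi(0)=0$ and $E>0$. For every sufficiently small $s>0$, the opponent can use at most $2sn$ rounds to reach states that, for large $n$, lie in a fixed compact set of finite regular states with energies less than $E$.*

*Proof.* While the entries of $X$ are at most $1$, equation (3) bounds the gain of energy in a round by $C/n$, for a constant $C$. Take $s<1/2$ with $2Cs<\min\{\Psi(1),E\}$. During the first $2sn$ rounds, the energy then stays at most $2Cs$ and the entries stay below $1$.

Let $\mathbf e_1$ be the first unit vector, and use only the losses $\mathbf e_1$ and $\mathbf 1-\mathbf e_1$. Then $R_{ij}=0$ for $i,j\ge2$, and the entries $R_{1i}$ have a common value $v$. Put $U=\sum_{i\ge2}R_{i1}$. Equation (1) reads
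$$P_iw_{i1}=P_1w_{1i}\qquad(i\ge2). \tag{7}$$
By the convexity of $\Psi$, each sum $\Psi(X_{1i})+\Psi(X_{i1})$ is therefore nondecreasing in time.

We first show that, for some $\delta\in(0,1)$ and all large $n$, some sequence achieves $v\ge\delta\sqrt n$ within $T=\lfloor sn\rfloor$ rounds. Suppose that no sequence does, and choose between the two loss vectors by fair coins. Then $v$ and $U$ are martingales, and $v-U$ is a simple random walk. At time $T$, Khintchine's inequality gives
$$\mathbb E\max\{v,U\}=\tfrac12\mathbb E|v-U|\ge\sqrt{T/8}.$$
Whenever $R_{i1}\ge\sqrt{\delta n}$, equation (7) and convexity give $P_i\le\psi(\delta)/\psi(\sqrt\delta)\le\sqrt\delta$. Hence the expectation of $(R_{i1}-\sqrt{\delta n}-1)_+^2$ grows by at most $\delta$ per round, and $\mathbb E(R_{i1,T})_+\le2\sqrt{\delta n}+1$. We obtain
$$\sqrt{T/8}\le\delta\sqrt n+N(2\sqrt{\delta n}+1),$$
which is false for small $\delta$ and large $n$.

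Stop when $v$ first reaches $\delta\sqrt n$. In that round $P_1w_{1i}>0$. By (7), all $R_{i1}$ were positive before the round, so they exceed $-1$ after it. Now play $\mathbf 1-\mathbf e_1$ until $v\le0$. The difference $v-U$ starts below $\sqrt n+N$, decreases by one per round, and exceeds $-N\sqrt n$ while $v>0$. This phase therefore lasts $O(\sqrt n)$ rounds.

At its end $X_{1i}\in[-1,0]$. The monotonicity of $\Psi(X_{1i})+\Psi(X_{i1})$ gives $X_{i1}\in[\delta,1]$ for every $i\ge2$, so expert $1$ is a root. ∎

## 4. Forecasters with large external regret

For $\psi(r)>0$, the *star of height $r$* is the state with $Q_{iN}=r$ for $i<N$ and all other entries $-\infty$. It is regular and has energy $(N-1)\Psi(r)$. If $X_n$ converges to it, the regret with respect to expert $N$ is $((N-1)r+o(1))\sqrt n$.

### 4.1. Exponential weights

**Theorem 3.** *Let $N\ge3$ and $\psi(r)=e^{\gamma r}$ with $\gamma>0$. Then*
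$$\lim_{n\to\infty}\frac{\mathrm{Int}_n}{\sqrt n}=\frac{\ln K}{\gamma}+\frac\gamma8,\qquad
\lim_{n\to\infty}\frac{\mathrm{Ext}_n}{\sqrt n}=(N-1)\Big(\frac{\ln N}{\gamma}+\frac\gamma8\Big).$$
*If $N\ge4$, then also*
$$\lim_{n\to\infty}\frac{\mathrm{Swap}_n}{\sqrt n}=N\Big(\frac{\ln(N-1)}{\gamma}+\frac\gamma8\Big).$$

*Proof.* The number $P_i(\ell_i-\ell_j)$ is the loss of $\mathbf P$ minus the loss of its $i\to j$ modification. In a given round, these numbers thus lie in an interval of length one. As in the analysis of Stoltz and Lugosi, (2) and Hoeffding's lemma give
$$\sum_{i\ne j}e^{\gamma X_{ij,n}}\le Ke^{\gamma^2/8}.$$
By Jensen's inequality, any $k$ entries of $X_n$ have sum at most
$$k\Big(\frac{\ln(K/k)}\gamma+\frac\gamma8\Big).$$
The cases $k=1$ and $k=N-1$ give the first two upper bounds. For $N\ge4$ the expression increases on $1\le k\le N$, which gives the third.

For the lower bounds, take a block on two experts with $Q_{12}=Q_{21}$ and $\ell=(0,1)$. Its rate is $\gamma^2/8$ times its energy, so $G(\xi)\ge\gamma^2\xi/8$. Theorem 2 therefore applies to every $E\in(E_0,E_0e^{\gamma^2/8})$, where $E_0=K/\gamma$.

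For the internal regret, take a target with almost all its energy on one edge. For the external regret, take the star. For the swap regret, take a cycle of $N$ equal entries. Letting $E$ increase to $E_0e^{\gamma^2/8}$ gives the three limits. ∎

Even with the best $\gamma$, the external regret is asymptotically $(N-1)\sqrt{(n/2)\ln N}$. The conversion multiplies the classical guarantee by exactly $N-1$.

### 4.2. A lower bound for all convex links

A block has a high rate if one expert carries much of the mass and has many outgoing edges. The flow along these edges must return to that expert, and the next example returns it using little energy.

*Example 1. (A funnel.)* Let $k=2^L$, with $L\ge1$ and $2k\le N$. Take disjoint layers $V_0,\dots,V_L\subseteq\{1,\dots,N-1\}$ with $|V_l|=k2^{-l}$, and write $V_L=\{b\}$. Fix $r$ with $\psi(r)>0$, and positive numbers $\theta_0,\dots,\theta_{L-1}$ such that
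$$\sum_{l<L}2^{l+1}/\theta_l\le1. \tag{8}$$
Give every edge from $b$ to $V_0$ the value $r$. Give every edge from $V_l$ to $V_{l+1}$ the value $r_l$ defined by $\psi(r_l)=\theta_l\psi(r)$. All other entries are $-\infty$.

The flow through each layer equals $P_bk\psi(r)$. Thus $V_l$ has mass $P_b2^{l+1}/\theta_l$ for $l<L$, and (8) gives $P_b\ge1/2$. With loss $1$ at $b$ and $0$ elsewhere, this block satisfies
$$q\ge\frac{k\psi'(r)}8,\qquad \mathcal E=k\Psi(r)+\sum_{l<L}k^22^{-2l-1}\Psi(r_l). \tag{9}$$

**Theorem 4.** *For $N\ge13$ and every convex link $\psi$,*
$$\liminf_{n\to\infty}\frac{\mathrm{Ext}_n}{\sqrt n}\ \ge\ \frac16\Big(\frac{N-1}{\log_2N}\Big)^{3/4}.$$
*The bound holds for the regret with respect to expert $N$. If $\psi(0)>0$, it holds with quiet losses.*

*Proof.* Assume first that $\psi$ is integrable. Convexity gives
$$\psi(r)^2=\int_{-\infty}^r2\psi\psi'\le2\psi'(r)\Psi(r).$$
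Hence $\Psi/\psi^2$ is nonincreasing on the set where $\psi>0$.

In Example 1, take $\theta_l=L2^{l+1}$. Then $\Psi(r_l)\le\theta_l^2\Psi(r)$, and the energy in (9) is at most
$$(k+2k^2L^3)\Psi(r)<3k^2L^3\Psi(r).$$
Choose the largest $k=2^L$ with $3k^2L^3\le N-1$. Since $N\ge13$, we have $L\ge1$ and $2k\le N$. We conclude that
$$G\big((N-1)\Psi(r)\big)\ge k\psi'(r)/8\qquad(r>0). \tag{10}$$

Define $r_*\ge0$ by $\Psi(r_*)=N\Psi(0)$, so that $(N-1)\Psi(r_*)=E_0$. For $r>r_*$ we have $\psi(r)\ge\sqrt N\psi(0)\ge2\psi(0)$. This is trivial if $\psi(0)=0$, and otherwise follows from the monotonicity of $\Psi/\psi^2$. By convexity,
$$\psi'(r)\ge\frac{\psi(r)-\psi(0)}r\ge\frac{\psi(r)}{2r}.$$
Substituting $\xi=(N-1)\Psi(r)$ and using (10), we get for $y>r_*$
$$\int_{E_0}^{(N-1)\Psi(y)}\frac{d\xi}{G(\xi)}
\le\frac{8(N-1)}k\int_{r_*}^y\frac{\psi(r)}{\psi'(r)}\,dr
\le\frac{8(N-1)}k\,(y^2-r_*^2).$$
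By Theorem 2, the star of height $y$ can be approached whenever the right side is less than one. It follows that
$$\liminf_{n\to\infty}\mathrm{Ext}_n/\sqrt n\ge\sqrt{k(N-1)/8}.$$
The maximality of $k$ and the inequality $L+1\le\log_2N$ give $12k^2(\log_2N)^3>N-1$. Since $\sqrt8\cdot12^{1/4}<6$, the stated bound follows.

If $\psi$ is not integrable, it is positive everywhere. Use the quiet losses $n^{-1/3}(\mathbf 1-\mathbf e_N)$ in every round. By symmetry, $X_{iN,n}=u$ and $X_{Ni,n}=-v$ for all $i<N$, where $u,v\ge0$ and $(N-1)u+v=n^{1/6}$. The other entries vanish. Inequality (3) holds for any primitive of $\psi$, so
$$\int_0^u\psi\ge\int_{-v}^0\psi .$$
If $u$ stayed bounded along a subsequence, the right side would diverge while the left side stayed bounded. Thus $u\to\infty$, and $\mathrm{Ext}_n/\sqrt n\to\infty$. ∎

*Remark. (Convexity is needed.)* Take the logistic link $\psi(r)=1/(1+Ne^{-\gamma r})$. It satisfies $\psi'\le\gamma\psi$, $E_0\le N/\gamma$, and $\Psi(r)\ge(r-\gamma^{-1}\ln N)_+$. Since $\psi\le1$, equation (1) gives
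$$\sum_{i\ne j}P_i^2w_{ij}=\sum_{i\ne j}P_iP_jw_{ji}\le1.$$
By (3), the final energy is at most $N/\gamma+\gamma/2+o(1)$. Hence $\mathrm{Swap}_n/\sqrt n\le N(1+\ln N)/\gamma+\gamma/2+o(1)$. The best $\gamma$ gives $\sqrt{2N(1+\ln N)}$, which is the order obtained by Blum and Mansour.

### 4.3. Polynomial weights

The exponent in Theorem 4 is attained by one of the forecasters that Stoltz and Lugosi consider. Put
$$\alpha(p)=\max\Big\{\frac12+\frac1p,\ 1-\frac1p\Big\}.$$
The minimum of this function is $\alpha(4)=3/4$.

**Theorem 5.** *Let $p\ge2$ and $\psi(r)=r_+^{p-1}$. There is $c_p>0$, depending only on $p$, such that for all $N\ge4$,*
$$c_pN^{\alpha(p)}\le\liminf_{n\to\infty}\frac{\mathrm{Ext}_n}{\sqrt n}
\le\limsup_{n\to\infty}\frac{\mathrm{Swap}_n}{\sqrt n}\le\sqrt{6(p-1)}\;N^{\alpha(p)} .$$

*Proof.* Norms of matrices are taken entrywise. Suppose that some block has $\|Q_+\|_p=1$ and rate $\kappa$. By homogeneity $G(y^p/p)\ge\kappa y^{p-2}$, so
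$$\int_0^{y^p/p}\frac{d\xi}{G(\xi)}\le\frac{y^2}{2\kappa}.$$
Theorem 2, applied to stars, yields
$$\liminf_{n\to\infty}\mathrm{Ext}_n/\sqrt n\ge(N-1)^{1-1/p}\sqrt{2\kappa}. \tag{11}$$
The block on two experts with equal entries has $\kappa\ge(p-1)/8$. This proves the lower bound for $p\ge4$.

For $2<p<4$, use Example 1 with the largest power of two $k\le N/2$. Fix $\sigma$ with $1<\sigma<2(p-1)/p$. Let $\theta_l=C2^{\sigma l}$, where $C$ depends only on $p$ and ensures (8). Then
$$\|Q_+\|_p^p=r^p\Big(k+\sum_{l<L}k^22^{-2l-1}\theta_l^{p/(p-1)}\Big)\le C'k^2r^p,$$
with $C'$ depending only on $p$. After normalization $r\ge(C'k^2)^{-1/p}$. By (9), $\kappa$ is at least a constant times $k^{4/p-1}$. For $p=2$ every funnel has $\kappa\ge k/8$, whatever the value of $r$. In both cases (11) gives the lower bound.

For the upper bound, put $F_t=\|(R_t)_+\|_p^p$ and $A=6N^{(4/p-1)_+}$. Taylor's formula and (2) give
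$$F_t-F_{t-1}\le\frac{p(p-1)}2\sum_{i\ne j}P_{i,t}^2\big((R_{ij,t-1})_++1\big)^{p-2}.$$
For $p=2$ the sum is at most $N$. For $p>2$, Lemma 3 below and the uniform continuity of $y^{p-2}$ on $[0,2]$ bound it by $(A+o(1))F_{t-1}^{1-2/p}$ as $F_{t-1}\to\infty$.

By concavity, $F_t^{2/p}$ therefore grows by at most $(p-1)(A+\varepsilon)$ per round once it exceeds a constant depending on $\varepsilon$, $p$, and $N$. It follows that, uniformly over the losses,
$$\|(R_n)_+\|_p^2\le(p-1)An+o(n).$$
By Hölder's inequality, the swap regret is at most $N^{1-1/p}\|(R_n)_+\|_p$. ∎

The upper bound used the following inequality. It applies stationarity to the second-order term of the potential, whereas the usual analysis applies it only to the first-order term.

**Lemma 3.** *Let $p>2$ and $y_{ij}\ge0$. If $\mathbf P$ satisfies (1) with $w_{ij}=y_{ij}^{p-1}$, then*
$$\sum_{i\ne j}P_i^2y_{ij}^{p-2}\le6N^{(4/p-1)_+}\|y\|_p^{p-2}.$$

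*Proof.* Normalize so that $\|y\|_p=1$. If $P_iy_{ij}>0$ then $P_j>0$, so all sums may be restricted to the support of $\mathbf P$. Call $(i,j)$ *near* if $P_j\ge P_i/2$, and *far* otherwise. Row $i$ contains at most $2/P_i$ near pairs. Hölder's inequality gives
$$\sum_{\rm near}P_i^2y_{ij}^{p-2}\le\Big(\sum_i2P_i^{p-1}\Big)^{2/p}\le2 .$$

Put $\beta=(p-2)/p$ and $h_i=P_i^{-\beta}$. For a far pair, $h_j-h_i\ge(1-2^{-\beta})h_j$. By (2), the terms $P_iw_{ij}(h_j-h_i)$ sum to zero. Only pairs with $P_j>P_i$ give negative terms, and row $i$ has at most $1/P_i$ of them. Therefore
$$(1-2^{-\beta})\sum_{\rm far}P_iy_{ij}^{p-1}h_j
\le\sum_{(i,j):\,P_j>P_i}P_ih_i\,y_{ij}^{p-1}
\le\Big(\sum_i\frac{(P_ih_i)^p}{P_i}\Big)^{1/p}=1 .$$

Let $x=(p-2)/(p-1)$. Another application of Hölder's inequality gives
$$\begin{aligned}
\sum_{\rm far}P_i^2y_{ij}^{p-2}
&\le\Big(\sum_{\rm far}P_iy_{ij}^{p-1}h_j\Big)^{x}\Big(\sum_{i,j}P_i^p\,h_j^{-(p-2)}\Big)^{1/(p-1)}\\
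&\le(1-2^{-\beta})^{-x}\Big(\sum_jP_j^{(p-2)^2/p}\Big)^{1/(p-1)} .
\end{aligned}$$
Since $1-2^{-\beta}\ge\beta/2\ge x/4$, the first factor is at most $(4/x)^x\le4$. For the second, use $\sum_jP_j^a\le N^{(1-a)_+}$ and
$$1-\frac{(p-2)^2}p=\frac{(p-1)(4-p)}p .$$
The second factor is thus at most $N^{(4/p-1)_+}$. Adding the near and far pairs proves the lemma. ∎

## 5. Sequential portfolio selection

Let $\mathbf x_t$ be the vector of price relatives of $N$ stocks in period $t$. Portfolios $\mathbf P_t$ produce the wealth $W_n=\prod_{t\le n}\mathbf P_t\cdot\mathbf x_t$. Stock $j$ alone produces $S_n(j)=\prod_{t\le n}x_{j,t}$.

### 5.1. Strategies based on linearized losses

Assume that $x_{i,t}\in[m,M]$, where $0<m<M$. The *$\psi$-strategy* runs the $\psi$-forecaster on the losses $-x_{i,t}/(\mathbf P_t\cdot\mathbf x_t)$. Exponential and polynomial links give the strategies B1EXP and B1POL of Stoltz and Lugosi.

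Let $\mathrm{Log}_n$ be the supremum, over such markets, of $\max_j\ln(S_n(j)/W_n)$. It is a lower bound on the worst-case logarithmic wealth ratio against constantly rebalanced portfolios. It is also a lower bound on the worst-case generalized internal regret, which allows all linear modifications of the portfolios.

A lower bound for linearized losses need not survive the curvature of the logarithm. For quiet losses it does.

**Theorem 6.** *Put $B=(M-m)/(M+m)$. For $N\ge3$, the strategy B1EXP with rate $\gamma/\sqrt n$ satisfies*
$$\liminf_{n\to\infty}\frac{\mathrm{Log}_n}{\sqrt n}\ge(N-1)\Big(\frac{\ln N}\gamma+\frac{\gamma B^2}8\Big)\ge(N-1)B\sqrt{\frac{\ln N}2}.$$
*For $N\ge13$, every $\psi$-strategy with a convex link and $\psi(0)>0$ satisfies*
$$\liminf_{n\to\infty}\frac{\mathrm{Log}_n}{\sqrt n}\ge\frac B6\Big(\frac{N-1}{\log_2N}\Big)^{3/4}.$$

*Proof.* Given losses in $[0,1]^N$, set
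$$x_{i,t}=\frac{M+m}2\Big(1+B(\mathbf P_t\cdot\ell_t-\ell_{i,t})\Big)\in[m,M].$$
The linearized loss of stock $i$ is $B\ell_{i,t}$ plus a term independent of $i$. So the strategy plays as the forecaster with link $r\mapsto\psi(Br)$. For quiet losses,
$$\ln\frac{S_n(N)}{W_n}=\sum_{t\le n}\ln\big(1+B(\mathbf P_t\cdot\ell_t-\ell_{N,t})\big)=B\sum_{i<N}R_{iN,n}+O(n^{1/3}).$$
Now use the quiet sequences from the proofs of Theorems 3 and 4. ∎

*Remark.* For the rate recommended by Stoltz and Lugosi, $\gamma=4(m/M)\sqrt{\ln N}$, the first bound exceeds $\frac{N-1}4\frac Mm\sqrt{\ln N}$. Their upper bound $N\frac Mm\sqrt{n\ln N}$ is thus asymptotically sharp within the factor $4N/(N-1)$, for every value of $M/m$.

*Remark.* The inequality $\ln(1+u)\le u$ bounds the generalized internal regret by the swap regret of the linearized losses. By Theorem 5, B1POL with $p=4$ keeps it below $(\sqrt{18}+o(1))\frac MmN^{3/4}\sqrt n$. For small $\delta>0$, the link $(r+\delta)_+^3$ gives the same order, since the shift only changes the initial value of the potential. The exponent $3/4$ in Theorem 6 is therefore sharp as well.

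### 5.2. The generalized buy-and-hold strategy

Let $W_t^{i\to j}$ be the wealth obtained if, in every period, the share of stock $i$ is moved to stock $j$. Put $\widetilde R_{ij,t}=\ln(W_t^{i\to j}/W_t)$. The GBH strategy solves (1) with $w_{ij}=\exp(\widetilde R_{ij,t-1})$. By (2) these weights always sum to $K$, so its internal regret never exceeds $\ln K$.

Stoltz and Lugosi observe numerically that GBH can fall behind the best stock. In fact it can fall behind all of them, however small the price movements are.

**Theorem 7.** *Let $N\ge3$ and $0<\varepsilon<1$. There are $c>0$ and an infinite market sequence in $[1-\varepsilon,1+\varepsilon]^N$ such that, for all large $n$, the GBH strategy satisfies*
$$W_n\le e^{-cn}\qquad\text{and}\qquad\min_jS_n(j)\ge e^{cn}.$$

*Proof.* Regard $\widetilde R_t$ as a finite state of energy $K$ for the link $e^r$. We first use market vectors $\mathbf 1+\mathbf z$ with $\mathbf P\cdot\mathbf z=0$ and $\|\mathbf z\|_\infty\le\varepsilon/2$. These keep $W_t=1$. Put
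$$\Lambda_{j,t}=\ln S_t(j)-\sum_{i\ne j}\widetilde R_{ij,t}.$$
In one period, $\Lambda_j$ changes by
$$\ln(1+z_j)-\sum_i\ln\big(1+P_i(z_j-z_i)\big). \tag{12}$$
This is $O(\|\mathbf z\|^2)$, because $\sum_iP_i(z_j-z_i)=z_j$.

With $\mathbf z=-h(\lambda-(\mathbf P\cdot\lambda)\mathbf 1)$, the state makes an Euler step of size $h$ for (4), up to an error $O(h^2)$. Following a fixed trajectory in this way changes each $\Lambda_j$ by $O(h)$. By Theorem 1, we can therefore approach any finite state of energy $K$ while changing the $\Lambda_j$ as little as we wish.

Let $\theta=\varepsilon/4$. A *jump* on the pair $\{a,b\}$ is one period with
$$\mathbf z=\theta\big(\mathbf e_a-\mathbf e_b-(P_a-P_b)\mathbf 1\big).$$
At $\mathbf P=(\mathbf e_a+\mathbf e_b)/2$, the increment (12) vanishes for $j\in\{a,b\}$. For every other $j$ it equals $d=-\ln(1-\theta^2/4)>0$.

There are finite states of energy $K$ whose portfolios are arbitrarily close to this one: put almost all the energy, equally, on $(a,b)$ and $(b,a)$. For each of the pairs $\{1,2\}$, $\{2,3\}$, and $\{1,3\}$, choose a closed ball around such a state on which the increments of the jump are within $d/12$ of the values above.

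Let $\mathcal K$ consist of the initial state and of all states obtained by the corresponding jump from a point of energy $K$ in one of the balls. This set is compact. From any of its points, finitely many periods lead into the interior of any of the three balls while changing each $\Lambda_j$ by less than $d/12$. The same $h$ and $\lambda$ work in a neighborhood of that point. By compactness, the number of periods and the states visited can be bounded uniformly.

Now visit the three balls in turn, making the corresponding jump in each, and repeat forever. Every stock lies outside at least one of the three pairs. Each cycle therefore raises every $\Lambda_j$ by at least $d-6d/12=d/2$. The cycles have bounded length and $\widetilde R_t$ stays bounded. Hence, for some $c'>0$,
$$W_n=1,\qquad\ln S_n(j)\ge c'n-O(1)\quad\text{for all }j.$$

Finally, multiply every market vector by $e^{-c}$, where $0<c<c'/2$ and $e^{-c}(1-\varepsilon/2)\ge1-\varepsilon$. The portfolios do not change, and the two inequalities follow. ∎
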